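# Persuasion Through Simulation Beyond Two States: Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

How hard is it to decide what to ask a simulated receiver before persuading the real one? Harris, Immorlica, Lucier and Slivkins compute an optimal adaptive querying policy in polynomial time for two states and two actions, and in time exponential in the query budget in general. Their later approximation scheme needs two actions and totally ordered receiver types.

We determine the complexity of the problem for every fixed number of states, with no order on the $T$ types and no restriction on the budget. For any number of actions, an optimal policy can be computed in time $L^{O(\log T)}$ on inputs of length $L$, and in polynomial time if there are two states. An $\epsilon$-optimal policy can be computed in time $(1/\epsilon)^{O(\log(1/\epsilon))}\mathrm{poly}(L)$ for all two-action games, and for almost every fixed receiver utility with more actions. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors, already for one game with three states and two actions.

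## 1 Introduction

In Bayesian Persuasion (BP) [KG11], a sender commits to a way of disclosing the state of the world in order to influence a receiver's action. The best disclosure depends on the receiver's belief, which the sender may not know. Harris, Immorlica, Lucier and Slivkins [HILS23] let the sender first consult a *simulation oracle*, which reports what the receiver would do after a given message. The algorithmic problem is to plan a limited number of such queries.

**Motivation.** The known efficient algorithms rely on the receiver types lying on a line, so that a query is a threshold. This structure disappears in very small examples. Suppose that a product is either sound or has one of two defects, and that buyers disagree about the likelihood of each defect. Beliefs then lie in a plane, and different sales pitches rank the buyers differently. For such instances, the available method is the backward induction of [HILS23, Theorem 4.2], whose running time is exponential in the budget.

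**Our model.** We use the model of [HILS23] with adaptive simulation queries. There are $d$ states, $A$ actions, $T$ receiver types and a budget of $K$ queries. The input has length $L$. Utilities lie in $[0,1]$, and approximation is additive.

**Our results.** We prove the following.

**Main Theorem.** *Fix the number of states $d$, and let the budget $K$ be arbitrary.*

1. *For any actions and utilities, an optimal policy can be computed in time $L^{O(\log T)}$. If $d=2$, polynomial time suffices.*
2. *An $\epsilon$-optimal policy can be computed in time $(1/\epsilon)^{O(\log(1/\epsilon))}\mathrm{poly}(L)$ if there are two actions. The same holds for every fixed receiver utility outside a set of measure zero, with any number of actions.*
3. *Assume the Exponential Time Hypothesis (ETH). For three states and two actions, there is no exact algorithm with running time $L^{o(\log T)}$, and no approximation scheme with running time $(1/\epsilon)^{o(\log(1/\epsilon))}\mathrm{poly}(L)$.*

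Parts 1 and 2 follow from Theorem 4.1, and part 3 is Theorem 5.1. For the utilities that part 2 omits, we obtain time $T^{O(\log\log T)}\mathrm{poly}(L)$ for fixed $A$ and $\epsilon$.

Under ETH, the boundary of exact polynomial-time computation therefore lies between two and three states. Dropping the order on types also rules out a fully polynomial approximation scheme (FPTAS), although a polynomial-time scheme survives.

The lower bound is the main technical contribution. An optimal policy needs only $\log_2T+3d$ queries, so a hard instance must fit into a tree of logarithmic depth. We encode 3-coloring on $k^2$ vertices in a tree of depth $O(k)$ that cuts the plane by lines.

### 1.1 Related Work

**Persuasion with an oracle.** The closest work is [HILS23]. Its algorithm takes time $O(FKQT)$, given a list of $Q$ queries and optimal messaging policies for all $F$ reachable sets of types.[^1] Its NP-hardness result concerns non-adaptive policies with arbitrary partition queries. The revised version [HILS25] gives an FPTAS for two actions under monotonicity assumptions that order the types. That scheme allows many states and type-dependent utilities, so our algorithms do not subsume it. They address unordered types and larger action sets, which it does not cover.

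[^1]: Definition 4.1 of [HILS23] states $F\le2^K$. This bound is not valid in general: with two states and $K=1$, there can be $2T-1$ reachable sets. The direct bound is $F\le(QA+1)^K$.

**Learning an unknown belief.** Li and Lin [LL25] obtain logarithmic regret by learning the receiver's belief from her actions. Section 3 uses three ideas found there: binary search on probability ratios, a one-parameter family of policies for two actions, and robustification, which also appears in [ZIX21]. Their general bound assumes a lower bound on all state probabilities, which we avoid. They do not compute the best policy for a given budget.

**Algorithmic tools.** Hyperplane arrangements were used for persuasion with few states by Xu [Xu20]. Our pruning step uses Dudley's packing argument [Dud78]. Our reduction starts from a grid constraint problem in the style of Marx [Mar07]. For comparison, smallest decision trees with *axis-parallel* cuts can be computed in polynomial time in fixed dimension [KLM+22].

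## 2 Model and Preliminaries

**Bayesian Persuasion.** Let $\Omega$ be the set of $d\ge2$ states and $\mathcal A$ the set of $A\ge2$ actions. The utilities are $u_S,u_R:\Omega\times\mathcal A\to[0,1]$. The receiver has type $\tau\in\mathcal T$ with probability $\mathcal P(\tau)>0$, and the state is drawn from her belief $p_\tau$. All input numbers are rational, and $0<\epsilon\le1/2$.

For $z\in\mathbb R^\Omega_{\ge0}$, write $u_R(z,a)=\sum_\omega z_\omega u_R(\omega,a)$, and likewise for $u_S$. Let
$$B(z)=\arg\max_a u_R(z,a).$$
We write $e_\omega$ for a unit vector and $\circ$ for the coordinatewise product.

We identify a *message* with the vector $x\in[0,1]^\Omega$ of probabilities with which it is sent in each state. A *messaging policy* $\sigma$ is a finite list of messages that sum to the all-ones vector. Ties are broken for the sender, so her utility against belief $p$ is
$$U(\sigma,p)=\sum_{x\in\sigma}\ \max_{a\in B(x\circ p)}u_S(x\circ p,a).$$
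Let $U^*(p)=\max_\sigma U(\sigma,p)$. The maximum is attained by a policy $(x^a)_{a\in\mathcal A}$ that is *obedient*, meaning $a\in B(x^a\circ p)$ for every $a$ [KG11].

**Simulation oracle.** As in [HILS23, Proposition 3.4], the oracle follows a recommendation whenever its incentive constraints hold weakly.

**Definition 2.1** (Simulation Query). *A query is a pair $q=(x,m)$ of a message and an action. Type $\tau$ answers $m$ if $m\in B(x\circ p_\tau)$. Otherwise she answers the first element of $B(x\circ p_\tau)$ in a fixed order.*

Scaling $x$ by a positive number does not change the answer, so any nonnegative vector may be used. A *policy* makes at most $K$ adaptive queries and then selects a messaging policy.

For $S\subseteq\mathcal T$, let $S_{q,a}$ be the types in $S$ that answer $a$ to $q$. Define
$$V_0(S)=\max_\sigma\sum_{\tau\in S}\mathcal P(\tau)U(\sigma,p_\tau),\qquad V_j(S)=\max_q\sum_aV_{j-1}(S_{q,a}).$$
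The optimal value is $\mathrm{OPT}_K=V_K(\mathcal T)$. It is at most $\mathrm{FULL}=\sum_\tau\mathcal P(\tau)U^*(p_\tau)$.

**Lemma 2.2.** *Queries induce at most $A(2sA^2+1)^d$ answer patterns on any $s$ types. In time $L^{O(d)}$, one can list a query for each pattern on $\mathcal T$, and compute $V_0(S)$ with an optimal messaging policy for a given $S$.*

*Proof.* The answers of $s$ types are determined by $m$ and the signs of at most $sA^2$ linear forms in $x$. Any $h$ linear forms on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns. These can be listed, with representatives, by adding one form at a time and solving linear programs.

Adding the corresponding forms for $u_S$ lets us list all profiles $\pi=(a_\tau)_{\tau\in S}$ of sender-preferred best responses, with remaining ties broken by the fixed order. Introduce a vector $x^\pi\ge0$ for each profile. Maximize the sender's utility subject to $\sum_\pi x^\pi=\mathbf 1$ and the linear constraints $a_\tau\in B(x^\pi\circ p_\tau)$. Every messaging policy gives a solution of equal value, by merging messages with the same profile. Every solution gives a policy of at least its value. ∎

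## 3 How Many Queries Can the Sender Use?

We first bound the depth that an algorithm has to explore. The proofs are in Appendix A.

### 3.1 Learning Everything That Can Be Learned

**Proposition 3.1.** *In every instance, some policy with at most $\log_2T+3d$ queries separates all pairs of types that any query separates. Hence $\mathrm{OPT}_K$ is constant for $K\ge\log_2T+3d$.*

The proof maintains blocks of states on which all remaining beliefs are proportional. If two remaining types can be separated, then the relative weight of some two blocks can be compared with any threshold. A weighted binary search finds that weight and merges the blocks. The costs of these searches telescope.

### 3.2 Learning Enough to Persuade

If a small loss is allowed, the dependence on $T$ can be removed.

**Proposition 3.2.** *If $A=2$ and $K\ge2\lceil\log_2(d/\epsilon)\rceil$, then $\mathrm{OPT}_K\ge\mathrm{FULL}-\epsilon$.*

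With more actions, we exclude those that can be optimal on a set of states but never strictly so.

**Definition 3.3** (Nondegeneracy). *The utility $u_R$ is* nondegenerate *if, for every action $a$ and nonempty $I\subseteq\Omega$,*
$$\mu(a,I):=\max_{z\in\Delta(I)}\ \min_{a'\ne a}\big(u_R(z,a)-u_R(z,a')\big)\ne0.$$

Adding a constant to $u_R(\cdot,a)$ adds that constant to $\mu(a,I)$. Hence almost every utility is nondegenerate. Lipnowski, Ravid and Shishkin [LRS24] use the same genericity argument.

**Proposition 3.4.** *For each nondegenerate $u_R$ there is a constant $c$ such that $K\ge c\log(1/\epsilon)$ implies $\mathrm{OPT}_K\ge\mathrm{FULL}-\epsilon$. The constant does not depend on $u_S$, the beliefs, or $\mathcal P$.*

## 4 Adaptive Querying Policies

Two queries that disagree on little probability mass have nearly the same continuation value. Algorithm 1 therefore examines only a well-separated family of queries. The family is chosen anew for each remaining set of types, so that the errors on each level of the tree sum to at most $\eta$.

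> **Algorithm 1** Pruned Backward Induction, $\mathrm{Solve}(S,j)$
>
> **Require:** types $S$, remaining budget $j$, tolerance $\eta\in[0,1)$
>
> - If $j=0$ or $S=\emptyset$, return an optimal messaging policy for $S$.
> - From the list of Lemma 2.2, greedily select a maximal family $\mathcal N$ in which every two queries disagree on a subset of $S$ of mass greater than $\eta\mathcal P(S)$.
> - For each $q\in\mathcal N$, form the policy that asks $q$ and continues with $\mathrm{Solve}(S_{q,a},j-1)$ after answer $a$.
> - Return the best of these policies.

**Theorem 4.1.** *Let $K\ge1$ and $K'=\min\{K,\lceil\log_2T\rceil+3d\}$. The following can be computed deterministically.*

1. *An optimal policy, in time $L^{O(dK')}$, and in polynomial time if $d=2$.*
2. *An $\epsilon$-optimal policy, in time $(dAK'/\epsilon)^{O(dK')}L^{O(d)}$.*
3. *If $A=2$, an $\epsilon$-optimal policy in time $(d/\epsilon)^{O(d\log(d/\epsilon))}L^{O(d)}$.*
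4. *For fixed nondegenerate $u_R$, an $\epsilon$-optimal policy in time $(1/\epsilon)^{O(\log(1/\epsilon))}\mathrm{poly}(L)$.*

The proof is in Appendix B. All four policies respect the budget $K$, and the receiver best-responds exactly.

## 5 Three States Are Hard

The *three-state game* has $\Omega=\{0,1,2\}$, $\mathcal A=\{0,1\}$ and $u_S(\omega,a)=a$. The receiver gets utility 1 for action 1 in state 0 and for action 0 in states 1 and 2. Otherwise she gets 0. This is the two-defect example from the introduction, and it is nondegenerate.

We use the following consequence of ETH: 3-colorability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ [IPZ01].

**Theorem 5.1.** *An $n$-vertex graph can be transformed, in time $2^{O(\sqrt n)}$, into an instance of the three-state game and numbers $v^*,\epsilon>0$ such that:*

- *$K=\Theta(\sqrt n)$, and each of $T$, $L$ and $1/\epsilon$ is $2^{\Theta(\sqrt n)}$;*
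- *$\mathrm{OPT}_K\ge v^*$ if the graph is 3-colorable;*
- *$\mathrm{OPT}_K\le v^*-3\epsilon$ otherwise.*

*Consequently, under ETH, an optimal policy cannot be computed in time $L^{o(\log T)}$ or $2^{O(K)}\mathrm{poly}(L)$, and an $\epsilon$-optimal policy cannot be computed in time $(1/\epsilon)^{o(\log(1/\epsilon))}\mathrm{poly}(L)$.*

The proof, in Appendix C, has four steps.

1. We represent types as points in the plane, and queries and messages as lines. The sender's loss on a type is its height above the message line.
2. We construct a tree of cuts of depth $O(k)$ whose contacts contain a $k\times k$ grid as a minor.
3. We place light points near the cuts. They make a small displacement of a cut encode a value, and they check constraints where two cuts meet.
4. We fill each cell with parallel segments of heavy points, using a different slope in each cell. These force every good policy to follow the prescribed tree.

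## 6 Conclusion and Future Work

For every fixed number of states, optimal adaptive simulation takes quasi-polynomial time, and under ETH this is necessary with three states. Two questions remain. We do not know whether degenerate games with three or more actions admit a polynomial-time approximation scheme. We also do not know whether the dependence of our exponents on $d$ is necessary.

## A Appendix for Section 3: How Many Queries Can the Sender Use?

### A.1 Proof of Proposition 3.1

We use the following result [GM59]. Given a distribution on a finite ordered set, there is a tree of threshold tests that identifies each element of probability $\pi$ within $\log_2(1/\pi)+2$ tests.

States with $B(e_\omega)=\mathcal A$ never affect an answer, so we ignore them. For any other state, choose $m\notin B(e_\omega)$. The query $(e_\omega,m)$ returns $m$ exactly when $\omega$ has probability zero. After at most $d$ queries, the remaining set $S$ of types therefore has a common support.

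We maintain a partition of this support into blocks, initially singletons, such that the beliefs in $S$ are proportional on each block. Fix a reference belief in $S$. On block $l$, the belief $p_\tau$ is $t_l(\tau)>0$ times the reference belief. Choosing a query vector $x$ then amounts to choosing an arbitrary nonnegative vector $z_l$ supported on each block $l$, with
$$x\circ p_\tau=\sum_l t_l(\tau)z_l\qquad(\tau\in S).$$
If $\bigcap_lB(z_l)$ is nonempty, then it equals $B(x\circ p_\tau)$ for every $\tau\in S$. If this happens for every choice of the $z_l$, no query separates $S$, and we stop.

Otherwise, fix a choice with empty intersection, and an inclusion-minimal set $J$ of blocks with $\bigcap_{l\in J}B(z_l)=\emptyset$. Take distinct $i,j\in J$, and let
$$E=\bigcap_{l\in J\setminus\{i,j\}}B(z_l),$$
where $E=\mathcal A$ if $|J|=2$. By minimality, $E\cap B(z_i)$ and $E\cap B(z_j)$ are nonempty. They are also disjoint.

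Let $m$ maximize $u_R(z_j,\cdot)$ over $E\cap B(z_i)$. Consider the $s\ge0$ for which $m$ maximizes $u_R(z_i+sz_j,\cdot)$ over $E$. They form a closed interval. It contains all small $s$ by the choice of $m$, and it is bounded because $m\notin B(z_j)$ while $E$ meets $B(z_j)$. Thus it is $[0,\theta]$ with $0<\theta<\infty$.

For $r>0$, recommend $m$ with the query that gives
$$x\circ p_\tau=t_i(\tau)z_i+r\,t_j(\tau)z_j+M\sum_{l\in J\setminus\{i,j\}}t_l(\tau)z_l.$$
Since $S$ is finite, a large $M$ puts all best responses in $E$, and the last term is worth the same to all actions in $E$. The answer is then $m$ exactly when $t_j(\tau)/t_i(\tau)\le\theta/r$.

We can thus compare this ratio with any positive threshold. Applying [GM59] to the uniform distribution on $S$, we find the ratio with at most $\log_2(|S|/|S'|)+2$ queries, where $S'$ is the set of types that share the value found. Replace $S$ by $S'$ and merge blocks $i$ and $j$.

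There are at most $d-1$ merges, so the total number of queries is at most $d+\log_2T+2(d-1)$. The final partition of the types refines the partition of every other policy. Its value is therefore at least as large. ∎

### A.2 Proof of Proposition 3.2

Let $r_\omega=u_R(\omega,1)-u_R(\omega,0)$ and $s_\omega=u_S(\omega,1)-u_S(\omega,0)$. Recommending action 1 with probabilities $x$ is obedient for $p$ exactly when
$$\sum_\omega p_\omega r_\omega x_\omega\ge\max\Big\{0,\sum_\omega p_\omega r_\omega\Big\}.\tag{1}$$
The two queries $(x,1)$ and $(\mathbf 1-x,0)$ test this condition.

In states with $r_\omega s_\omega\ge0$, recommend an action that is best for both players. Order the other $d'\le d$ states by increasing $|s_\omega/r_\omega|$. Start with the sender's preferred action in these states, and shift them to the receiver's preferred action one at a time, at unit speed. This gives a path $x(t)$, $0\le t\le d'$, that does not depend on $p$.

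Condition (1) holds on an interval $[t_p,d']$. By the greedy solution of the fractional knapsack problem, $x(t_p)$ is optimal for $p$. Bisection with $\lceil\log_2(d/\epsilon)\rceil$ tests finds an obedient $x(t)$ with $t\le t_p+\epsilon$. This loses at most $\epsilon$, since $|s_\omega|\le1$. ∎

### A.3 Proof of Proposition 3.4

Let $D=\min_{a,I}|\mu(a,I)|>0$. Implicit constants depend only on $u_R$, including its dimensions. It suffices to obtain loss $O(\epsilon)$ for all sufficiently small $\epsilon$.

**Lemma A.1.** *For each belief $p$, there is a messaging policy that is $O(\epsilon)$-optimal for every belief $p'$ with $\|p-p'\|_\infty\le\epsilon^{d+1}$.*

*Proof.* For some $\theta\in\{1,\epsilon,\dots,\epsilon^d\}$, no coordinate of $p$ lies in $(\epsilon\theta,\theta]$. Let $I=\{\omega:p_\omega>\theta\}$, which is nonempty when $\epsilon<1/d$.

Take an optimal obedient policy $(x^a)$ for $p$, and let $z^a$ be the restriction of $x^a\circ p$ to $I$. Then $u_R(z^a,a)-u_R(z^a,a')\ge-d\epsilon\theta$ for all $a'$.

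If $\mu(a,I)<0$, this implies $\|z^a\|_1\le d\epsilon\theta/D$, and we discard message $a$. Otherwise, take $w^a\in\Delta(I)$ at which $a$ beats every other action by at least $D$. With $b=3d/D$, set
$$\hat x^a_\omega=(1-Ab\epsilon)x^a_\omega+b\epsilon\theta\,w^a_\omega/p_\omega\quad(\omega\in I),$$
and set $\hat x^a_\omega=0$ outside $I$. These vectors sum to at most $\mathbf 1$. One more message completes them to a policy $\sigma$.

At $\hat x^a\circ p$, action $a$ beats every other action by at least $2d\epsilon\theta$. Replacing $p$ by $p'$ changes this advantage by at most $d\epsilon^{d+1}\le d\epsilon\theta$. So $p'$ obeys every retained recommendation. The mass removed from the original policy is $O(\epsilon)$, and $u_S\ge0$. Hence $U(\sigma,p')\ge U^*(p)-O(\epsilon)$.

The same argument with $p$ and $p'$ exchanged gives $U^*(p)\ge U^*(p')-O(\epsilon)$, which completes the proof. ∎

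Every state has a unique best action, with margin at least $D$. Group the states into classes by this action.

First find the support, as in Appendix A.1. Now take states $\omega,\omega'$ of the support in different classes. Recommending the best action for $\omega$ with the vector $e_\omega+re_{\omega'}$ compares $p_{\omega'}/p_\omega$ with a threshold, which $r$ can set to any positive value. For every such pair, use bisection to locate $p_{\omega'}/(p_\omega+p_{\omega'})$ within $\gamma=\epsilon^{d+4}$. This takes $O(\log(1/\epsilon))$ queries in total. Let $S$ be the set of remaining types.

*Case 1: every belief in $S$ puts mass at least $1-\epsilon$ on some class.* Fix such a belief and class, and let $a$ be the best action of the class. If a message leads to another action, then its mass inside the class is at most $1/D$ times its mass outside. So under every messaging policy, the receiver takes $a$ with probability $1-O(\epsilon)$. Every policy is thus $O(\epsilon)$-optimal for every type in $S$.

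*Case 2: some belief $p$ in $S$ has no such class.* Let $\alpha$ be its most likely state. Some state $\beta$ of another class has $p_\beta\ge\epsilon/d$. Let $p'$ be any belief in $S$. Since $s/(1-s)$ has derivative $(1-s)^{-2}$, we have:

- $|p'_\omega/p'_\alpha-p_\omega/p_\alpha|=O(\gamma)$ for $\omega$ outside the class of $\alpha$, including $\omega=\beta$;
- $|p'_\omega/p'_\beta-p_\omega/p_\beta|=O(\gamma/\epsilon^2)$ for $\omega$ in the class of $\alpha$.

In the second case, write $p_\omega/p_\alpha=(p_\omega/p_\beta)(p_\beta/p_\alpha)$, where the factors are at most $d/\epsilon$ and $1$. It follows that all ratios to $\alpha$ agree within $O(\gamma/\epsilon^2)$. Normalizing gives $\|p-p'\|_\infty=O(\epsilon^{d+2})$, so Lemma A.1 applies. ∎

## B Appendix for Section 4: Adaptive Querying Policies

### B.1 Proof of Theorem 4.1

**Correctness.** Running an optimal policy for $S$ on another set $S'$ shows that
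$$V_j(S')\ge V_j(S)-\mathcal P(S\setminus S').$$
Let $q^*$ be an optimal first query for $S$. By maximality, some $q\in\mathcal N$ disagrees with $q^*$ on mass at most $\eta\mathcal P(S)$. Summing the inequality over the answers gives
$$\sum_aV_{j-1}(S_{q,a})\ge V_j(S)-\eta\mathcal P(S).$$
By induction, $\mathrm{Solve}(S,j)$ has value at least $V_j(S)-j\eta\mathcal P(S)$.

**Runtime analysis.** Let $\eta>0$ and $M=|\mathcal N|\ge3$. Draw $s=\lceil2\ln M/\eta\rceil$ independent types from $\mathcal P$ conditioned on $S$. The probability that some two queries in $\mathcal N$ agree on all of them is at most $\binom M2e^{-\eta s}<1$. Lemma 2.2 therefore gives
$$M\le A(2sA^2+1)^d\le A\,(7A^2\ln M/\eta)^d.$$
Using $\ln M\le2dM^{1/(2d)}$, we obtain $\sqrt M\le A(14dA^2/\eta)^d$. Each call makes at most $AM$ recursive calls. So a run with budget $j$ takes time $(dA/\eta)^{O(dj)}L^{O(d)}$.

For part 1, take $\eta=0$ and $j=K'$. This is optimal by Proposition 3.1, and the branching factor is $L^{O(d)}$. If $d=2$, sort the beliefs along their line. Giving a specified answer is a conjunction of weak or strict linear inequalities in the belief, so every set visited is an interval. Storing the results leaves only $O(T^2K')$ subproblems.

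For part 2, take $j=K'$ and $\eta=\epsilon/K'$.

For parts 3 and 4, let $K_0$ be the budget that Proposition 3.2 or 3.4 requires for loss $\epsilon/2$. Take $j=\min\{K,K_0\}$ and $\eta=\epsilon/(2j)$. Truncation and pruning each lose at most $\epsilon/2$. ∎

## C Appendix for Section 5: Three States Are Hard

### C.1 From Persuasion to Line Trees

We identify a nonvertical line with its affine function $\lambda$. The *residual* of a point $y=(y_1,y_2)$ is $\lambda[y]=y_2-\lambda(y_1)$.

A *line tree* is a binary tree with a line at every node. An internal node sends points with positive residual to its upper child and points with negative residual to its lower child. It sends all points with zero residual to one child of its choice.

Fix $\rho\in(0,1/2]$. A point $y$ that reaches a leaf with line $\lambda$ has loss $\lambda[y]$ if $\lambda[y]\ge0$. Otherwise it is *rejected*, and has loss $1/\rho+2y_2$. The loss of a tree is the weighted sum of the losses of the points.

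**Lemma C.1.** *Given points $y\in(0,1)^2$ with weights $w_y\ge1$, one can construct in polynomial time an instance of the three-state game with one type per point, and numbers $v_0$ and $1\le Z\le2\sum_yw_y$, with the following properties.*

1. *For every policy with $K$ queries, there is a line tree of depth at most $K$ and loss $\mathcal L$ such that the policy has value at most $v_0-\rho\mathcal L/Z$.*
2. *A line tree of depth $K$ and loss $\mathcal L$, all of whose lines satisfy $|\lambda(0)|,|\lambda(1)|\le1/(2\rho)$, yields a policy with $K$ queries and value $v_0-\rho\mathcal L/Z$.*

*Proof.* Put $Y_y=1/2+\rho y_2$ and $Z=\sum_yw_y(1+Y_y)$. Let the joint probabilities of type $y$ and the three states be
$$\frac{w_y}{Z}\,(Y_y,\ 1-y_1,\ y_1),$$
and put $v_0=\sum_y2w_yY_y/Z$.

A message with $x_0>0$ can be written uniquely as
$$x=x_0\big(1,\ \tfrac12+\rho\lambda(0),\ \tfrac12+\rho\lambda(1)\big)$$
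for a line $\lambda$. For type $y$, the advantage of action 1 is a positive multiple of $\lambda[y]$. The joint probability of this type and this message is $x_0w_y(2Y_y-\rho\lambda[y])/Z$. So, whether or not $y$ is rejected, the pair contributes
$$\frac{x_0w_y}{Z}\big(2Y_y-\rho\cdot\mathrm{loss}(y,\lambda)\big)$$
to the sender's utility. A message with $x_0=0$ contributes nothing, and as a query it separates no types.

Thus the informative queries are splits by lines. At a leaf, the numbers $x_0$ sum to one over the messages. The sender's utility there is therefore an average over lines, and is at most the value of the best one. This proves part 1.

For part 2, use the same formula with $x_0=1$ for each query and each leaf. At each leaf, add the message $\mathbf 1-x$. ∎

### C.2 A Shallow Dissection That Contains a Grid

Let $k\ge2$ be the least power of two with $k^2\ge n$. After adding isolated vertices, divide the graph into groups $X_0,\dots,X_k$ of $k$ vertices each.

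Place a variable at each vertex $(i,j)$ of the grid $\{0,\dots,k\}^2$. Its value is a pair of colorings, of $X_i$ and of $X_j$. We identify the values with $[N]$, where $N=9^k$. A value is *valid* if it properly colors $X_i\cup X_j$, with the two colorings equal when $i=j$. The constraint on a grid edge requires both values to be valid and to agree in the component whose index does not change along the edge. This *grid problem* is satisfiable exactly when the graph is 3-colorable.

**Scales.** Let $\delta=2^{-Ck}$, where $C$ is a sufficiently large absolute integer constant. We write $O^*(t)$ for at most $2^{O(k)}t$ in absolute value, and $\Omega^*(t)$ for at least $2^{-O(k)}t$. A rational number is *simple* if it has $O(k)$ bits. A point or line is simple if its coordinates or coefficients are. The constants in these definitions do not depend on $C$.

We use two facts throughout. A nonzero rational expression of constant size in simple numbers has absolute value both $\Omega^*(1)$ and $O^*(1)$. For large $C$, each quantity $O^*(\delta^{i+1})$ below is smaller than each quantity $\Omega^*(\delta^i)$.

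**Dissections.** A *dissection* is a binary tree with a closed convex polygon $P_v$ at each node $v$. The root polygon is the triangle with vertices $(1/4,1/4)$, $(3/4,1/4)$ and $(1/2,3/4)$. At an internal node $v$, a line $\ell_v$ through the interior of $P_v$ divides it into the polygons of the children. The segment $\ell_v\cap P_v$ is the *cut* of $v$. When $\ell_v$ is nonvertical, $v^+$ and $v^-$ denote the upper and lower child.

A node $v$ is in *contact* with an ancestor $u$ if its cut ends in the relative interior of a side of $P_v$ that lies on $\ell_u$. No other ancestor's line passes through this *contact point*. Indeed, such a line supports $P_v$, so it would contain the whole side, whereas different ancestors have different lines.

**Lemma C.2.** *In time $2^{O(k)}$, one can construct a dissection of depth $\Theta(k)$, with simple nonvertical lines of distinct slopes, and label its internal nodes by grid vertices so that:*

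1. *the nodes with any given label form a nonempty set connected by contacts;*
2. *the ends of each grid edge are the labels of some two nodes in contact.*

*Proof.* Every cut will join the midpoints of two sides of the current polygon. To *clip* a corner, we cut between its two sides, make the resulting triangle a leaf, and continue in the other piece. This inserts a new side between the two old ones. A side carries the label of the cut that created it.

Let $g_1,\dots,g_{4k}$ be the boundary cycle of the grid. Clip any corner to create a side $s_1$. For $i=2,\dots,4k-1$, clip the corner after $s_{i-1}$ to create $s_i$. Cut between $s_{4k-1}$ and $s_1$ to create $s_{4k}$. Continue in the piece that contains $s_2$, and make the other piece a leaf. Give $s_i$ the label $g_i$. Every boundary edge of the grid is now realized by a contact.

We continue recursively. The current polygon is assigned a rectangle $R$ of the grid. It has a designated side for each boundary vertex of $R$, carrying that label, and these sides occur in the same cyclic order as the vertices. If $R$ is a unit square, we stop.

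Otherwise, bisect the longer dimension of $R$ by a straight grid path $h_0,\dots,h_r$. Let $t_0$ be the designated side of $h_0$. For $i=0,\dots,r-1$:

- clip the corner after $t_i$, creating a side $t_i'$ labeled $h_i$;
- clip the corner between $t_i$ and $t_i'$, creating a side $t_{i+1}$ labeled $h_{i+1}$.

Both new cuts are in contact with the cut of $t_i$. In place of $t_0$, the polygon now has the consecutive sides
$$t_0,t_1,\dots,t_r,t'_{r-1},\dots,t'_0.$$
Finally, cut from $t_r$ to the designated side of $h_r$, and label this cut $h_r$.

One piece contains $t_0,\dots,t_{r-1}$ and the designated sides of one boundary arc of $R$. The other contains $t'_{r-1},\dots,t'_0$ and those of the other arc. Both contain part of the designated side of $h_r$. So the pieces satisfy the invariant for the two halves of $R$, and we recurse on both.

The labels $h_1,\dots,h_{r-1}$ are used here for the first time. The new nodes labeled $h_0$ and $h_r$ are connected by contacts to earlier nodes with those labels. This gives property 1. Every grid edge lies on the outer boundary or on a bisecting path, which gives property 2.

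A bisection adds depth $2r+1$, and $r$ halves every two bisections. The total depth is therefore $\Theta(k)$.

Each level adds at most one bit to the coordinates of the vertices, so all vertices and lines are simple. Every vertex of $P_v$ is at distance $\Omega^*(1)$ from $\ell_v$. Hence perturbing all line coefficients by at most $2^{-ck}$, for a large constant $c$, preserves the cyclic list of sides of every polygon, and so preserves all contacts. There are $2^{O(k)}$ lines. Choosing the perturbations one at a time from a grid of mesh $2^{-O(k)}$ makes the lines nonvertical, with distinct slopes. ∎

**Cells.** *Mark* every contact point of this dissection, and the points at fractions $1/4$, $1/2$ and $3/4$ of every cut.

We extend the dissection to a complete binary tree of depth $H=\Theta(k)$, each of whose leaf polygons contains at most one marked point. Choose a simple nonvertical direction in which no two marked points are aligned. Slice each leaf of depth $j$ into $2^{H-j}$ pieces by simple lines in that direction, arranged in a balanced tree. Choose the lines to avoid the marked points and to separate those that lie in the leaf. There are only $2^{O(k)}$ marked points, so some $H=\Theta(k)$ suffices. Finally, perturb the new lines as above, so that all slopes in the dissection are distinct.

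The new nodes have no labels. We call the final leaf polygons *cells*.

### C.3 Probes That Check the Constraints

A choice of a line $\lambda_v$ for each internal node is *close* if $\lambda_v-\ell_v=O^*(\delta)$ on $[0,1]$ for every $v$. Such a choice routes each point down the tree to a cell.

Let $g(a)=a+2Na^2$ for $a\in[N]$. This is the standard parabola construction of a set without three-term progressions:
$$g(a)+g(c)=2g(b)\quad\Longrightarrow\quad a=b=c.\tag{2}$$
Indeed, reduction modulo $2N$ gives $a+c=2b$, because $|a+c-2b|<2N$. Then $a^2+c^2=2b^2$, so $a=c$.

Node $v$ will encode the value $a$ by using the line $\ell_v+\delta^3g(a)$. We enforce this with points called *probes*. Each probe earns a specified reward if it reaches a specified node, and zero otherwise.

**Contact probes.** Consider a contact between a labeled node $v$ and its ancestor $u$ whose labels are equal or adjacent in the grid. Let $J$ be the number of such contacts. Call a pair $(a,b)$ of values for $(u,v)$ *allowed* if $a=b$ in the case of equal labels, and if it satisfies the edge constraint in the case of adjacent labels.

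Let $\kappa=1$ if $P_v$ lies above $\ell_u$, and $\kappa=-1$ otherwise. For each allowed pair $(a,b)$ and all $i,j\in\{-1,1\}$, place a probe at the point $y$ with
$$\ell_u[y]=\delta^3\big(g(a)+i/3\big),\qquad\ell_v[y]=\delta^3\big(g(b)+j/3\big).$$
It earns $\kappa ij$ if it reaches $v^+$.

**Value probes.** Let $\Lambda$ be one more than the number of contact probes. For each labeled node $v$, each of the three points $z$ at fractions $1/4,1/2,3/4$ of its cut, and each $a\in[N]$, place the two probes
$$z+\big(0,\ \delta^3g(a)\pm\delta^4\big).$$
They earn $\pm\Lambda$, respectively, if they reach $v^+$.

Let $n_0$ be the number of labeled nodes, and put $R^*=3\Lambda n_0+J$.

**Lemma C.3.** *If some close choice earns at least $R^*$, then the grid problem is satisfiable. Conversely, given a satisfying assignment, let $a_v$ be the value of the label of $v$. Then the choice $\lambda_v=\ell_v+\delta^3g(a_v)$ at labeled nodes, and $\lambda_v=\ell_v$ elsewhere, earns exactly $R^*$.*

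*Proof.* Fix a close choice. Each of the three points $z$ of a labeled node $v$ is at distance $\Omega^*(1)$ from the lines of all ancestors of $v$. So all value probes of $v$ reach $v$. The probes at $z$ earn $\Lambda$ in total if $\lambda_v$ separates one of their pairs, and zero otherwise. A single zero leaves the total reward below $R^*$, by the choice of $\Lambda$.

Suppose that no zero occurs, and that $\lambda_v$ separates the pairs with values $a,b,c$ at the three points. Since the points are equally spaced,
$$\delta^3|g(a)+g(c)-2g(b)|\le4\delta^4.$$
By integrality and (2), the three values are equal. Call this value $a_v$. Then
$$\lambda_v=\ell_v+\delta^3g(a_v)+O^*(\delta^4)\quad\text{on }[0,1].$$

Now consider the four probes of an allowed pair $(a,b)$ at a contact of $u$ and $v$. All ancestors of $v$ other than $u$ route them toward $v$. Whether $u$ does so depends only on $i$, and whether a probe is above $\lambda_v$ depends only on $j$. Their total reward is therefore
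$$\Big(\sum_i\kappa i\,\mathbb 1\{u\text{ routes toward }v\}\Big)\Big(\sum_jj\,\mathbb 1\{\text{above }\lambda_v\}\Big)=\mathbb 1\{a_u=a\}\,\mathbb 1\{a_v=b\}.$$
So a contact earns 1 if $(a_u,a_v)$ is allowed, and zero otherwise. The total is at most $R^*$, with equality exactly when all $J$ pairs are allowed. Both claims now follow from Lemma C.2. ∎

We convert rewards to costs. Merge coincident probes by adding their rewards, and let $n_p$ be the number of probes that remain. Let $r(y,F)$ be the reward of probe $y$ if it ends in cell $F$, and let $\Gamma=\max|r(y,F)|$. Put
$$c(y,F)=\Gamma-r(y,F),\qquad c^*=\Gamma n_p-R^*.$$
The costs are nonnegative integers. The costs, $n_p$ and $c^*$ are all $O^*(1)$. Reward at least $R^*$ is the same as total cost at most $c^*$.

Each probe has the form $z+\delta^3\alpha+\delta^4\beta$. Here $z$ is its marked point, $\alpha$ is a simple vector, and $\beta\in\{(0,0),(0,\pm1)\}$. None of these depends on $\delta$.

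Under a close choice, a probe ends in a cell that contains its marked point $z$. For if $z\notin F$, then $z$ is on the wrong side of the line of some ancestor of $F$, by a margin $\Omega^*(1)$.

### C.4 Bars That Force the Dissection

Give each cell $F$ a simple slope $m_F$, and let $h_F(y)=y_2-m_Fy_1$. We require that:

- the slopes $m_F$ differ from each other, from the slopes of all $\ell_v$, and from those of the root triangle;
- if $F$ contains a marked point $z$, the line through $z$ with slope $m_F$ meets the interior of $F$;
- $h_F$ takes distinct values on the distinct vectors $\alpha$ of the probes at $z$.

The cell contains a disc of radius $\Omega^*(1)$. So the second condition holds on an interval of slopes that has length $\Omega^*(1)$ and endpoints $O^*(1)$. The other conditions exclude $2^{O(k)}$ values. Hence such slopes exist.

Distinct probes at $z$ now have $h_F$-values that differ by $\Omega^*(\delta^4)$. Let $[t^-,t^+]$ be the range of $h_F$ on $F$. The value $h_F(z)$ is at distance $\Omega^*(1)$ from both ends of this range.

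**Levels.** Choose $2^M$ distinct *levels* in $[t^-+\delta,\,t^+-\delta]$, where $2^M=O^*(\delta^{-2})$ is the same for all cells, as follows.

- If $F$ contains a marked point $z$, include the level $h_F(y)-\delta^5c(y,F)$ for each probe $y$ at $z$. Include no other level within $\delta^2/4$ of $h_F(z)$.
- Take the other levels from $\delta^3\mathbb Z$, so that consecutive levels differ by at most $\delta^2$ and the extreme levels are within $2\delta$ of $t^-$ and $t^+$.

This requires $O^*(\delta^{-2})$ levels, and $\Omega^*(\delta^{-3})$ are available, so the count can be made exactly $2^M$. Since $\delta^5c(y,F)=O^*(\delta^5)$, we have, for each probe $y$ at $z$:
$$\text{the highest level of $F$ not exceeding }h_F(y)\text{ is }h_F(y)-\delta^5c(y,F).\tag{3}$$

Each level $t$ defines a *level line* $\{h_F=t\}$. Set $K=H+M$. There are exactly $2^K$ level lines in total, and they are distinct.

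**Anchors.** Each level line meets its cell in a chord. The horizontal extent of the chord is concave in $t$, so it is $\Omega^*(\delta)$. Place $2^K+1$ points, called *anchors*, on this chord, such that:

- their first coordinates lie in $\delta^5\mathbb Z$;
- none lies on another level line;
- the two outermost are at horizontal distance between $\delta^2$ and $2\delta^2$ from the respective ends of the chord.

This is possible because $2^K=O^*(\delta^{-2})$ and each other level line excludes at most one point. The convex hull of these anchors is a *bar*. The bars of a node are those of the cells below it.

No side of $F$ has slope $m_F$. So the ends of the chord are $O^*(1)$-Lipschitz functions of $t\in[t^-,t^+]$. We record three properties. A line *separates* two sets if they lie in opposite closed halfplanes.

**(B1)** *The bars of $F$ are at vertical distance $\Omega^*(\delta^2)$ from the line of each ancestor of $F$.* The residual has constant sign along a chord and changes at rate $\Omega^*(1)$. The bar stops at least $\delta^2$ short of both ends.

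**(B2)** *A line separating two consecutive bars of $F$ has slope $m_F+O^*(\delta)$.* It meets the segment joining their left ends and the segment joining their right ends. These segments have length $O^*(\delta^2)$ and are at horizontal distance $\Omega^*(\delta)$. The values of $h_F$ at the two meeting points differ by at most $\delta^2$.

**(B3)** *A line separating the bars of $v^+$ from those of $v^-$ is within $O^*(\delta)$ of $\ell_v$ on $[0,1]$, and has the bars of $v^+$ on its upper side.* Every vertex of a cell is an end of the chord at its own $h_F$-value, so it is within $O^*(\delta)$ of a bar of that cell. Each end of the cut of $v$ is a vertex of a cell below $v^+$ and of a cell below $v^-$. The line therefore passes within $O^*(\delta)$ of both ends of the cut, which are at horizontal distance $\Omega^*(1)$. This proves the first claim. The second holds because $P_{v^+}$ has a vertex, and hence a point of a bar, at height $\Omega^*(1)$ above $\ell_v$.

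**Lemma C.4.** *Suppose that a line tree of depth $K$ sends all anchors of each bar to one leaf, with different leaves for different bars. Then its first $H$ levels form a close choice, and the subtree at the position of a cell $F$ receives exactly the bars of $F$.*

*Proof.* There are $2^K$ bars. So the tree is complete, and each node divides its bars equally between its children. Suppose inductively that a node with line $\lambda$ receives exactly the bars of an internal node $v$ of the dissection.

The nodes $v^+$ and $v^-$ have equally many bars. So either $\lambda$ sends these two families to different children, or it splits each of them. In the first case, (B3) completes the induction step.

In the second case, take a deepest node $w$ in the subtree of $v^+$ whose bars are split by $\lambda$. If $w$ is a cell, then $\lambda$ separates two of its consecutive bars, and has slope $m_w+O^*(\delta)$ by (B2). Otherwise $\lambda$ separates the bars of $w^+$ from those of $w^-$, and its slope is within $O^*(\delta)$ of the slope of $\ell_w$ by (B3).

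The same argument applies to a node in the subtree of $v^-$. The slopes assigned to these two nodes then differ by $O^*(\delta)$. But they are distinct simple numbers, so they differ by $\Omega^*(1)$. This is a contradiction. ∎

### C.5 Proof of Theorem 5.1

Give each probe weight 1 and each anchor weight $W$, chosen as follows. All points and level lines have $O(Ck)$ bits. So every nonzero residual of a point with respect to a level line has absolute value at least some $\gamma_0=2^{-O(Ck)}$. Choose an integer $W=2^{O(Ck)}$ such that
$$\gamma:=\frac{2}{\delta^5W}<\min\Big\{\frac{\gamma_0}{3},\ \frac{\delta^5}{4n_p}\Big\}.$$
Apply Lemma C.1 with $\rho=\delta$ and budget $K=H+M$.

**Part 1: if the graph is 3-colorable, some line tree has loss $\delta^5c^*$.** Use the lines of Lemma C.3 on the first $H$ levels. They are within $O^*(\delta^3)$ of the lines $\ell_v$, so by (B1) every bar reaches its own cell.

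Below each cell, use $M$ steps of binary search with the level lines, sending zero residuals upward. This takes each point to the highest level line on or below it. Use that line at the leaf.

Anchors have loss zero. By (3), a probe $y$ that reaches $F$ has loss $\delta^5c(y,F)$. The total is $\delta^5c^*$. All lines used are $O^*(1)$ on $[0,1]$, so part 2 of Lemma C.1 applies.

**Part 2: if a line tree of depth at most $K$ has loss at most $\delta^5(c^*+1/2)$, the graph is 3-colorable.** This loss is less than 1. So no point is rejected, and every anchor has residual in $[0,1/W]$ at its leaf.

There are at most $2^K$ leaves, so two anchors of each bar share a leaf. Their horizontal distance is at least $\delta^5$. The line of that leaf is therefore within $\gamma$ of the bar's level line on $[0,1]$.

An anchor has residual of absolute value at least $\gamma_0$ with respect to every level line other than its own. So no leaf's line is within $\gamma$ of two level lines, and leaves correspond bijectively to bars. For the same reason, an anchor at the leaf of another bar would have residual of absolute value at least $\gamma_0-\gamma>1/W$. Hence every anchor reaches the leaf of its own bar, and Lemma C.4 applies.

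The first $H$ levels thus form a close choice. Suppose that it routes probe $y$ to cell $F$, which then contains the marked point of $y$. The leaf of $y$ corresponds to a level $t$ of $F$. Since $y$ is not rejected, $h_F(y)-t\ge-\gamma>-\gamma_0$, and so $h_F(y)\ge t$. By (3), the loss of $y$ is at least $\delta^5c(y,F)-\gamma$.

Summing over the probes shows that their total cost is at most $c^*+3/4$. The cost is an integer, so it is at most $c^*$. By Lemma C.3, the grid problem is satisfiable, and the graph is 3-colorable.

**Parameters.** By Parts 1 and 2 and Lemma C.1, the stated gap holds with
$$v^*=v_0-\frac{\delta^6c^*}{Z},\qquad\epsilon=\frac{\delta^6}{6Z}.$$
Since $C$ is an absolute constant, the construction takes time $2^{O(k)}$. We have $K=\Theta(k)$ and $T\ge2^K$, and each of $T$, $L$ and $1/\epsilon$ is $2^{\Theta(k)}$, where $k=\Theta(\sqrt n)$.

The value of a given policy can be computed in polynomial time, so an $\epsilon$-optimal policy decides 3-colorability. On these instances, each of the running times in the theorem is $2^{o(k^2)}=2^{o(n)}$, which contradicts ETH. ∎
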